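# A Sharp Threshold for the Semidifferentiability of Minimax of Lagrangians: Neumann Holes around Rectifiable Sets

Claude

*Autonomous unpublished manuscript*

The *averaged adjoint* theorem of Delfour and Sturm gives the right-hand side derivative of a parametrized minimax provided that a certain limit, the *extra term*, exists. One of its intended applications is the topological derivative along the dilations of a rectifiable set. We determine how smooth a parametrization of the set must be for that hypothesis to become automatic.

We consider $-\Delta u+u=f$ with a Neumann condition on the hole and a quadratic integral objective function of $u$. The hole is the dilation of a compact $d$-rectifiable set $E\subset\mathbb R^N$ of positive $d$-dimensional measure, with $d\ge1$ and $m=N-d\ge2$. If $E$ is the image of a compact subset of $\mathbb R^d$ under a $C^{1,1/(m-1)}$ map, which need not be injective or an immersion, the extra term exists and we compute it. The same holds if $E$ has positive reach.

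The exponent $1/(m-1)$ is optimal. For every asymptotically larger modulus of continuity and every non-constant $f$, the compliance has no finite topological derivative along some embedded cell of that class which is smooth except at one point. Below the threshold we find the optimal Hölder exponent of the minimax with respect to the removed volume. For curves in $\mathbb R^3$, the threshold is $C^{1,1}$ and the optimal exponent for rectifiable curves is $3/4$.

*Keywords:* Minimax, Lagrangian, averaged adjoint, topological derivative, rectifiable set, Minkowski content, Neumann problem, fractional maximal function.

*2020 Mathematics Subject Classification:* 49Q12, 49K40, 35B25, 28A75.

## 1. Introduction

The topological derivative was formalized by Sokołowski and Żochowski [18] in 1999 for holes that shrink to a point. In 2017, Delfour and Sturm [11] used the averaged adjoint of Sturm [20] to differentiate the minimax $g(t)$ of a Lagrangian $G(t,x,y)$. In the singleton case [11, Thm. 3.1] they obtained
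$$dg(0)=d_tG(0,x^0,y^0)+R(0,x^0,y^0),$$
where the existence of the limit $R$ is their Hypothesis (H3). The applications proposed in [11, Sect. 2.2] include dilations of rectifiable sets and of sets of positive reach. Under the other hypotheses, (H3) is equivalent to the existence of $dg(0)$. It therefore cannot be weakened, and the way to improve the theorem is to find the geometries for which it can be omitted.

Topological derivatives along dilations were developed by Delfour [9] in 2018 and [10] in 2022. For the Helmholtz equation and rectifiable sets of positive reach, Ngom, Faye and Seck [16] reduce their existence to that of a limit of the type (H3). Sturm [21] treats Neumann holes around a point. Baumann, Mazari-Fouquer and Sturm [3] treat dilations of smooth submanifolds and Lipschitz hypersurfaces when only lower order terms are perturbed.

For inclusions of bounded contrast, Capdeboscq and Vogelius [6] showed that the perturbation is of the order of the volume, whatever the geometry (see Capdeboscq and Ong [5] for large contrasts). For Neumann holes, the usual assumption since Rauch and Taylor [17] is a uniformly bounded extension operator; see Anné and Post [1] and Felli, Liverani and Ognibene [14]. The closest result to our existence theorem is due to Jimbo [15] in 2015. He expanded the eigenvalues when a tube around a smooth submanifold of codimension $m\ge2$ is removed. The factor $m/(m-1)$ in front of the normal gradient, which we also find, appears in his formula.

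In this paper we assume neither a manifold structure nor an extension property. Different parts of the dilation can then join to form a *screen*, which has a small volume but blocks a large flux. The following count explains the threshold. A family of $n$ parallel tubes of radius $r$ can form a wall of width $n^{1/(m-1)}r$. This wall changes the energy by about $n^{m/(m-1)}r^m$ per unit of $d$-dimensional area. On the other hand, a map with $s$ derivatives can pass $n$ times over an area $n^{-s}$. We prove that $s=m/(m-1)$ is indeed the critical value, that the derivative exists at this value, and that the resulting rates below it are exact.

Two of our tools adapt known ideas. The extension outside an exceptional set (Lemma 3.2) combines Whitney's construction with the principle behind the inequalities for functions with a small jump set [8, 7, 4]. Here the exceptional set is explicit and does not depend on the function. The induction on the dimension in Proposition 3.3 is modelled on the Morse–Sard theorem, in the quantitative and borderline forms of Yomdin [22] and Bates [2].

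## 2. Neumann holes in the averaged adjoint framework

### 2.1. Definitions and problem formulation

Throughout the paper,
$$1\le d\le N-2,\qquad m\overset{\text{def}}{=}N-d,\qquad s_*\overset{\text{def}}{=}\frac m{m-1}\in(1,2].$$
Lebesgue measure is denoted $|\cdot|$, and $b_m$ is the volume of the unit ball of $\mathbb R^m$. For a compact set $K$, $d_K$ is the distance function and $K_r=\{d_K\le r\}$ is the *dilation*. The positive constants $c$ and $C$ may change from line to line.

**Definition 2.1.** A set $E\subset\mathbb R^N$ is *$d$-rectifiable*, or *of order* $1$, if $E=\gamma(P)$ with $P\subset\mathbb R^d$ compact and $\gamma:\mathbb R^d\to\mathbb R^N$ Lipschitz. It is *of order* $s\in(1,2]$ if $\gamma$ can be chosen of class $C^{1,s-1}$.

There is no condition on the rank of $D\gamma$. Crossings, tangencies, cusps and Cantor-like pieces are allowed. For every $d$-rectifiable set, the Minkowski content equals the Hausdorff measure [13, 3.2.39]:
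$$|E_r|=b_mr^m\big(\mathcal H^d(E)+o(1)\big)\quad\text{as }r\searrow0. \tag{1}$$

Let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain, and let $E\subset\Omega$ be $d$-rectifiable with $\mathcal H^d(E)>0$. For small $r>0$, the *parameter* is $t=|E_r|$, a continuous and strictly increasing function of $r$. Set $\Omega_r=\Omega\setminus E_r$, $\Omega_0=\Omega$, and
$$a_r(v,w)\overset{\text{def}}{=}\int_{\Omega_r}\nabla v\cdot\nabla w+vw\,dx,\qquad \|v\|_r^2\overset{\text{def}}{=}a_r(v,v).$$
The data are $f,h\in L^2(\Omega)\cap C(\Omega)$, $h_0\in L^1(\Omega)\cap C(\Omega)$ and $\kappa\in\mathbb R$. The *state* $u_r\in H^1(\Omega_r)$ solves
$$a_r(u_r,v)=\int_{\Omega_r}fv\,dx,\quad\forall v\in H^1(\Omega_r),$$
and the *objective function* is
$$g(t)\overset{\text{def}}{=}\int_{\Omega_r}j(x,u_r)\,dx,\qquad j(x,v)\overset{\text{def}}{=}\frac\kappa2v^2+h(x)v+h_0(x).$$
This includes the *compliance* $j=fv$ and the *tracking function* $j=|v-u_d|^2$. The *topological derivative* is $dg(0)=\lim_{t\searrow0}(g(t)-g(0))/t$, when this limit exists and is finite.

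### 2.2. Minimax formulation and the extra term

The function $g$ is the minimax over $H^1(\Omega_r)\times H^1(\Omega_r)$ of the Lagrangian
$$G(t,v,y)\overset{\text{def}}{=}\int_{\Omega_r}j(x,v)-fy\,dx+a_r(v,y).$$
Write $u=u_0$. The *averaged adjoint state* $y_r\in H^1(\Omega_r)$ solves
$$a_r(y_r,v)=-\int_{\Omega_r}\Big(\kappa\,\frac{u+u_r}2+h\Big)v\,dx,\quad\forall v\in H^1(\Omega_r),$$
and $p=y_0$ is the usual adjoint state. Functions on $\Omega$ are restricted to $\Omega_r$ without change of notation. By interior regularity, $u,p\in C^1(\Omega)\cap H^2_{\rm loc}(\Omega)$.

Since $G$ is quadratic and $u_r$, $y_r$ are unique, Hypotheses (H0) and (H1) of [11, Thm. 3.1] hold. The other two are:

**(H2)** $d_tG(0,u,p)=\lim_{t\searrow0}(G(t,u,p)-G(0,u,p))/t$ exists;

**(H3)** $R(0,u,p)=\lim_{t\searrow0}\mathcal R(t)/t$ exists, where $\mathcal R(t)\overset{\text{def}}{=}d_yG(t,u,0;y_r-p)$.

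Put $f_u=f$ and $f_p=-(\kappa u+h)$. For $\phi\in\{u,p\}$, let $e_\phi(v)=\nabla\phi\cdot\nabla v+(\phi-f_\phi)v$, so that
$$\int_\Omega e_\phi(v)\,dx=0,\quad\forall v\in H^1(\Omega). \tag{2}$$
Define the *corrector* $w^\phi_r\in H^1(\Omega_r)$ by
$$a_r(w_r^\phi,v)=-\int_{\Omega_r}e_\phi(v)\,dx,\quad\forall v\in H^1(\Omega_r). \tag{3}$$
In particular, $w_r^u=u_r-u$.

**Lemma 2.2.** *With $\mathcal L=j(\cdot,u)+\nabla u\cdot\nabla p+up-fp$,*
$$g(t)-g(0)=-\int_{E_r}\mathcal L\,dx+\mathcal R(t),\qquad \mathcal R(t)=-a_r(w_r^u,w_r^p)+\frac\kappa2\int_{\Omega_r}|w_r^u|^2dx. \tag{4}$$

**Proof.** The state and averaged adjoint equations give
$$g(t)=G(t,u_r,y_r)=G(t,u,y_r)=G(t,u,p)+\mathcal R(t),$$
and $G(t,u,p)=g(0)-\int_{E_r}\mathcal L$. Moreover, $d_yG(t,u,0;v)=-a_r(w_r^u,v)$ and
$$a_r(y_r-p,v)=a_r(w^p_r,v)-\frac\kappa2\int_{\Omega_r}w_r^u\,v\,dx.$$
Take $v=w_r^u$ in the last identity. □

**Remark 2.3.** In [11] the spaces do not depend on $t$. To match that setting, embed $H^1(\Omega_r)$ in $X=Y=L^2(\Omega)^{1+N}$ by extending $(v,\nabla v)$ by zero, and let $P_t$ be the orthogonal projection onto it. Use the Lagrangian $G(t,P_tx,P_ty)+\epsilon_t\langle x-P_tx,y\rangle$, with $\epsilon_0=1$ and $\epsilon_t=t$ for $t>0$. It has the same minimax and the same unique state and averaged adjoint state. The quotients in (H2) and (H3) change by $O(t)$.

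### 2.3. Summary of the results

For $1\le s\le s_*$, define
$$\beta(s)\overset{\text{def}}{=}\frac{(m-1)Ns}{m\,\big((m-1)s+d\big)}.$$
This function is increasing and $\beta(s_*)=1$. Hypothesis (H2) always holds (Lemma 4.4), so only (H3) is in question.

(i) Theorem 3.4 yields $|g(t)-g(0)|\le Ct^{\beta(s)}$ for every $E$ of order $s$.

(ii) Theorem 4.5 yields (H3) and an explicit expression of $dg(0)$ when $E$ is of order $s_*$ or has positive reach.

(iii) Theorem 5.2 shows that both results are optimal, already for the compliance with any non-constant $f$. For $s<s_*$, no function $o(t^{\beta(s)})$ can replace $t^{\beta(s)}$ in (i). In (ii), no asymptotically larger modulus of continuity of $D\gamma$ can replace $\tau^{1/(m-1)}$.

## 3. Screens and the Hölder estimate

### 3.1. A maximal function that detects screens

For a Borel set $F\subset\mathbb R^n$, $n\ge2$, and $q>1$, define
$$\mathcal MF(x)\overset{\text{def}}{=}\sup_{\rho>0}\frac{|F\cap B(x,\rho)|}{\rho^{n-1}},\qquad [F]_q\overset{\text{def}}{=}\sup_{\lambda>0}\lambda\,|\{\mathcal MF>\lambda\}|^{1/q}.$$
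The inequality $\mathcal MF(x)>cr$ says that some ball centred at $x$ contains enough of $F$ to build a wall of thickness comparable to $r$ across it. The set $\{\mathcal MF>\lambda\}$ is open, and it lies within distance $(|F|/\lambda)^{1/(n-1)}$ of $F$.

**Lemma 3.1.** *Let $n'=n/(n-1)$.*

(i) *$[F]_q$ is monotone in $F$ and invariant under isometries, and $[\lambda F]_q=\lambda^{1+n/q}[F]_q$. It is finite for balls if $q\ge n'$. If $q_1\le q\le q_2$, then $[F]_q\le\max\{[F]_{q_1},[F]_{q_2}\}$.*

(ii) *$[\bigcup_iF_i]_q\le C_q\sum_i[F_i]_q$.*

(iii) *$[F]_{n'}\le C|F|$.*

(iv) *If $n\ge3$ and $F^\sigma=\{x'\in\mathbb R^{n-1}:(\sigma,x')\in F\}$, then $[F]_q^q\le C_q\int_{\mathbb R}[F^\sigma]_q^q\,d\sigma$.*

**Proof.** (i) This follows from the definitions and from $\mathcal M(B(0,1))(x)\le C(1+|x|)^{1-n}$.

(ii) $\mathcal M$ is subadditive, and the weak $L^q$ quasi-norm is equivalent to a norm for $q>1$.

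(iii) By Vitali's lemma there are disjoint balls $B_i$, of radii $\rho_i$, with $\lambda\rho_i^{n-1}<|F\cap B_i|$ and $\{\mathcal MF>\lambda\}\subset\bigcup5B_i$. Then $\sum\rho_i^n\le(\sum\rho_i^{n-1})^{n'}\le(|F|/\lambda)^{n'}$.

(iv) By Fubini's theorem,
$$\mathcal MF(x_1,x')\le\sup_{\rho>0}\frac1\rho\int_{x_1-\rho}^{x_1+\rho}\mathcal MF^\sigma(x')\,d\sigma.$$
The Hardy–Littlewood operator in the first variable is bounded on every $L^a(\mathbb R^n)$, $a>1$. By interpolation it is bounded on weak $L^q(\mathbb R^n)$. Finally,
$$\lambda^q\,|\{(\sigma,x'):\mathcal MF^\sigma(x')>\lambda\}|\le\int[F^\sigma]_q^q\,d\sigma.\qquad □$$

### 3.2. Extension outside an exceptional set

**Lemma 3.2.** *There exist $c_0,C>0$, depending only on $N$, with the following property. Let $K\ne\varnothing$ be compact, let $r>0$, and assume that the closure of*
$$U=\{\mathcal M(K_{2r})>c_0r\}$$
*is contained in $\Omega$. Then $K_r\subset U$, and for each $v\in H^1(\Omega\setminus K_r)$ there exists $\tilde v\in H^1(\Omega)$ such that*
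$$\tilde v=v\ \text{ on }\Omega\setminus U,\qquad\|\tilde v\|_{H^1(\Omega)}\le C\|v\|_{H^1(\Omega\setminus K_r)}.$$

**Proof.** Put $A=K_r$. If $x\in A$, then $B(x,r)\subset K_{2r}$. Hence $A\subset U$ when $c_0<b_N$.

(i) Take a Whitney decomposition of $U$ [19, Ch. VI, §1] and divide each cube into $16^N$ equal cubes. We obtain closed cubes $Q_i$ whose sides $\ell_i$ are comparable to their distance from $\partial U$. Touching cubes have sides in ratio at most $4$. The concentric cubes $Q_i^*=9Q_i$ lie in $U$, are locally finite in $U$, and have bounded overlap. Each $Q_i^*$ contains all the cubes that touch $Q_i$. Let $(\chi_i)$ be a smooth partition of unity on $U$ with $\operatorname{supp}\chi_i\subset\frac98Q_i$ and $|\nabla\chi_i|\le C/\ell_i$. Then $\chi_k$ vanishes on $Q_i$ unless $Q_k$ touches $Q_i$.

There is $x_i\notin U$ with $11Q_i\subset B(x_i,C_1\ell_i)$, where $C_1=C_1(N)$. Suppose that $Q_i^*$ meets $A$. Since $\mathcal M(K_{2r})(x_i)\le c_0r$,
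$$b_Nr^N\le c_0r\,(C_1\ell_i+r)^{N-1}.$$
For small $c_0$ this forces $\ell_i\ge r$. A line through a point of $A\cap Q_i^*$ therefore meets $K_{2r}\cap11Q_i$ in a set of length at least $2r$. Moreover $|K_{2r}\cap 11Q_i|\le c_0r(C_1\ell_i)^{N-1}$. So the projection of $A\cap Q_i^*$ on each coordinate hyperplane has measure at most $c_0(C_1\ell_i)^{N-1}$.

(ii) Join $x,y\in Q_i^*$ by changing the coordinates one at a time, in their natural order. Call the pair *good* if the $N$ lines that carry this path miss $A\cap Q_i^*$. By (i), the pairs that are not good have measure at most $Cc_0\ell_i^{2N}$. Integration along the paths gives
$$\iint_{\rm good}|v(x)-v(y)|^2\,dx\,dy\le C\ell_i^{N+2}\int_{Q_i^*\setminus A}|\nabla v|^2dx.$$
Extend $v$ by zero on $A$, and let $\mu_i$ be a median of $v$ on $Q_i$. If $Q_k$ touches $Q_i$, then $|v(x)-v(y)|\ge|\mu_i-\mu_k|$ on at least a quarter of $Q_i\times Q_k$. For small $c_0$, at least half of those pairs are good. Hence
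$$\ell_i^{N-2}|\mu_i-\mu_k|^2\le C\int_{Q_i^*\setminus A}|\nabla v|^2dx.$$
Also $\ell_i^N\mu_i^2\le2\int_{Q_i\setminus A}v^2$.

(iii) Let $\tilde v=\sum\mu_i\chi_i$ on $U$ and $\tilde v=v$ elsewhere. On $Q_i$ we have $\nabla\tilde v=\sum_k(\mu_k-\mu_i)\nabla\chi_k$. So (ii) gives $\|\tilde v\|_{H^1(U)}\le C\|v\|_{H^1(U\setminus A)}$.

It remains to check that $\tilde v\in H^1(\Omega)$. The set $J$ of indices with $Q_i^*\cap A\ne\varnothing$ is finite, and $\sum_{i\in J}\chi_i=1$ near $A$. We have
$$\tilde v=\Big(1-\sum_{i\in J}\chi_i\Big)v+\sum_{i\in J}\mu_i\chi_i+\sum_{i\notin J}\chi_i(\mu_i-v).$$
The first two terms belong to $H^1(\Omega)$. The last series converges in $H^1(\Omega)$ by the bounded overlap and Poincaré's inequality $\|v-\mu_i\|_{L^2(Q_i^*)}\le C\ell_i\|\nabla v\|_{L^2(Q_i^*)}$. □

### 3.3. The maximal estimate

In this subsection $m\ge2$ and $s=1+\alpha\in(1,s_*]$ are fixed, while $d\ge0$ varies. Put $n=m+d$ and define $q_d$ by
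$$\frac n{q_d}=m-1+\frac ds=\frac m{s_*}+\frac ds. \tag{5}$$
Then $q_0=s_*$ and $n'\le q_d\le q_{d-1}$. If $s=s_*$, then $q_d=s_*$ for all $d$. Let $I=[0,1]^d$, and let $|D\gamma|_\alpha$ be the Hölder seminorm of $D\gamma$ on $\mathbb R^d$.

**Proposition 3.3.** *Let $\gamma\in C^1(\mathbb R^d;\mathbb R^n)$ satisfy $\|D\gamma(0)\|+|D\gamma|_\alpha\le L$, and let $E=\gamma(I)$.*

(i) *For $0<r\le L$, $[E_r]_{q_d}\le Cr^m$, where $C=C(L,m,d,s)$.*

(ii) *Let $s=s_*$. If $r_k\to0$ and $F_k\subset E_{r_k}$ are Borel sets with $|F_k|=o(r_k^m)$, then $[F_k]_{s_*}=o(r_k^m)$.*

**Proof.** We argue by induction on $d$. For $d=0$, $E$ is a point of $\mathbb R^m$ and both statements follow from Lemma 3.1 (iii). Let $d\ge1$ and $q=q_d$.

*Step 1: maps with a large derivative.* We first prove both statements, for $r\le1$, when
$$|D\gamma|_\alpha\le1,\qquad\Lambda\le\|D\gamma(0)\|\le2(\Lambda+\sqrt d), \tag{6}$$
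where $\Lambda=\Lambda(d)>1$ is chosen below. After isometries of the source and the target, $\gamma(0)=0$, $\partial_1\gamma_1(0)\ge\Lambda$, and $E\subset\gamma(\overline B(0,\sqrt d))$.

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on this ball, and set
$$\bar\gamma(x)=D\gamma(0)x+\chi(x)\big(\gamma(x)-D\gamma(0)x\big).$$
Then $\|D\bar\gamma-D\gamma(0)\|_\infty+|D\bar\gamma|_\alpha\le C_2(d)$. Choose $\Lambda=C_2+1$, so that $\partial_1\bar\gamma_1\ge1$ everywhere. The map $\Phi(x)=(\bar\gamma_1(x),x_2,\dots,x_d)$ is a diffeomorphism of $\mathbb R^d$, and
$$\bar\gamma\circ\Phi^{-1}(\sigma,x')=(\sigma,\gamma^\sigma(x')).$$
The derivative of this last map and its $\alpha$-Hölder seminorm are bounded by a constant. It follows that the slice $(E_r)^\sigma$ is empty for $|\sigma|>C$, and that
$$(E_r)^\sigma\subset\big(\gamma^\sigma([-\sqrt d,\sqrt d]^{d-1})\big)_{Cr}.$$

The induction hypothesis and Lemma 3.1 (iv) give $[E_r]_{q_{d-1}}\le Cr^m$. Since $\gamma$ is Lipschitz on the ball, also $[E_r]_{n'}\le C|E_r|\le Cr^m$. Statement (i) follows because $n'\le q\le q_{d-1}$.

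For (ii), the functions $\sigma\mapsto r_k^{-m}|F_k^\sigma|$ tend to $0$ in $L^1$. Every subsequence has a further subsequence along which they tend to $0$ almost everywhere. By induction, $r_k^{-m}[F_k^\sigma]_{s_*}$ is then uniformly bounded and tends to $0$ for almost all $\sigma$. Lemma 3.1 (iv) and dominated convergence give (ii).

*Step 2: proof of (i).* By scaling the target, assume $L=1$. Call a dyadic cube $Q=x_Q+\tau_QI\subset I$ *regular* if $\|D\gamma(x_Q)\|\ge\Lambda\tau_Q^\alpha$. The cube $I$ is not regular. On any cube $Q$ that is not regular,
$$\|D\gamma\|\le(\Lambda+\sqrt d)\,\tau_Q^\alpha. \tag{7}$$
Let $\mathcal Q$ be the family of maximal regular cubes. For $Q\in\mathcal Q$, (7) holds on the parent of $Q$. So the map $x\mapsto\tau_Q^{-s}\gamma(x_Q+\tau_Qx)$ satisfies (6). By (5), $1+n/q=m+d/s$. If $\tau_Q^s\ge r$, Step 1 and scaling therefore give
$$[\gamma(Q)_r]_q\le C(\tau_Q^s)^{m+d/s}\,(r/\tau_Q^s)^m=C|Q|\,r^m. \tag{8}$$

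Let $\tau_0$ be the smallest dyadic length with $\tau_0^s\ge r$. Let $I^r$ be the union of the dyadic cubes of side $\tau_0$ that lie in no regular cube. There are at most $r^{-d/s}$ of them. By (7), each is mapped into a ball of radius $Cr$. For such a ball $B$, $[B_r]_q\le Cr^{m+d/s}$. Hence $[\gamma(I^r)_r]_q\le Cr^m$.

The set $I^r$ and the cubes in (8) cover $I$, and $\sum_{\mathcal Q}|Q|\le1$. Lemma 3.1 (ii) gives (i).

*Step 3: proof of (ii).* We claim that
$$[\gamma(I^r)_r]_q=o(r^m). \tag{9}$$
Fix an integer $l\ge1$, and put $\tau=2^l\tau_0$ and $\epsilon=2^{-ls/\alpha}$. Consider the dyadic cubes $P$ of side $\tau$ that contain one of the cubes forming $I^r$. They are not regular, so
$$\sum_P|P\cap\{D\gamma\ne0\}|\le|\{x\in I:0<\|D\gamma(x)\|\le C\tau^\alpha\}|\to0\quad\text{as }r\to0.$$
Thus all but $o(\tau^{-d})$ of them satisfy $|P\cap\{D\gamma\neq0\}|<(\epsilon\tau)^d$. In such a cube, every point is within $\sqrt d\,\epsilon\tau$ of a zero of $D\gamma$. Hence $\operatorname{diam}\gamma(P)\le C\epsilon^\alpha\tau^s\le Cr$. Each of the other cubes contains $2^{ld}$ cubes of side $\tau_0$.

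So $\gamma(I^r)$ is covered by $(2^{-ld}+o(1))\,r^{-d/s}$ balls of radius $Cr$, with $C$ independent of $l$. Letting $l\to\infty$ proves (9).

Now let $\mathcal Q'\subset\mathcal Q$ be finite. Apply Step 1 to $F_k\cap\gamma(Q)_{r_k}$ for $Q\in\mathcal Q'$, and use (8) and (9) for the rest of $F_k$. We get
$$\limsup_{k\to\infty}r_k^{-m}[F_k]_{s_*}\le C\sum_{Q\in\mathcal Q\setminus\mathcal Q'}|Q|,$$
and the right-hand side is arbitrarily small. □

### 3.4. Hölder estimate for the minimax

**Theorem 3.4.** *In the setting of Section 2.1, let $E$ be of order $s\in[1,s_*]$. Then, for small $t$,*
$$\|u_r-u\|_r^2+|g(t)-g(0)|\le Ct^{\beta(s)}.$$

**Proof.** Let $N/q=m-1+d/s$, so that $(m-1)q=m\beta(s)$. We have $[E_{2r}]_q\le Cr^m$. For $s>1$ this is Proposition 3.3, after rescaling the parameter so that $P\subset I$. For $s=1$ it is Lemma 3.1 (iii). Apply Lemma 3.2 with $K=E$. For small $r$, the set $U$ lies in a fixed compact subset of $\Omega$, and by (1)
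$$|U|\le Cr^{(m-1)q}\le Ct^{\beta(s)}.$$
By (2) and (3), for $\phi\in\{u,p\}$ and $v\in H^1(\Omega_r)$,
$$a_r(w_r^\phi,v)=\int_Ue_\phi(\tilde v)\,dx-\int_{U\setminus E_r}e_\phi(v)\,dx\le C|U|^{1/2}\|v\|_r.$$
Hence $\|w_r^\phi\|_r^2\le C|U|$, and (4) completes the proof. □

## 4. Existence of the extra term

### 4.1. Non-screening sets

**Definition 4.1.** The set $E$ is *non-screening* if, for all $c,\delta>0$, there exists $\eta>0$ such that
$$|\{\mathcal MF>cr\}|\le\delta r^m$$
whenever $0<r<\eta$ and $F\subset E_r$ is a Borel set with $|F|\le\eta r^m$.

**Lemma 4.2.** *Let $L,c>0$, and let $r$ be small in terms of $L$ and $c$. Assume that $|F|\le Lr^m$ and that*
$$|F\cap B(x,\rho)|\le Lr^m\rho^d\quad\text{for all }x\text{ and all }r\le\rho\le r^{1/N}. \tag{10}$$
*Then $|\{\mathcal MF>cr\}|\le C(L,c)\,|F|$.*

**Proof.** Suppose that $|F\cap B(x,\rho)|>cr\rho^{N-1}$. The bound on $|F|$ gives $\rho^{N-1}\le Lr/c$, so $\rho\le r^{1/N}$. Then (10) gives $\rho\le Cr$. The density of $F$ in $B(x,\rho)$ is thus bounded below. The weak type $(1,1)$ inequality of Hardy and Littlewood gives the result. □

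**Proposition 4.3.** *Sets of order $s_*$ and $d$-rectifiable sets of positive reach are non-screening.*

**Proof.** For sets of order $s_*$, argue by contradiction along a sequence $\eta\to0$. Use Proposition 3.3 (ii), the inequality $|\{\mathcal MF>cr\}|\le([F]_{s_*}/cr)^{s_*}$, and the identity $(m-1)s_*=m$.

Let $E$ have positive reach. By Federer [12, 4.15 and 4.18], for $a\in E$ the convex cone $\operatorname{Tan}(E,a)$ has dimension at most $\dim E\le d$, and
$$\operatorname{dist}\big(b-a,\operatorname{Tan}(E,a)\big)\le C|b-a|^2,\quad\forall b\in E.$$
Hence $E\cap B(x,\rho)$ is covered by $C(\rho/\rho')^d$ balls of radius $\rho'$ whenever $\rho^2\le\rho'\le\rho\le1$. If $r\le\rho\le r^{1/N}$, at most $N$ iterations give a cover by $C(\rho/r)^d$ balls of radius $r$. So every $F\subset E_r$ satisfies (10), and Lemma 4.2 applies. □

### 4.2. Approximation of the hole by tubes

Let $E$ be $d$-rectifiable, $0<\delta<1/10$ and $\eta'>0$. There are finitely many disjoint graphs
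$$\Gamma_i=\{(y,\psi_i(y)):y\in\overline{D_i}\}\subset\Omega,\qquad\|D\psi_i\|\le\delta,$$
whose union $\Gamma$ satisfies $\mathcal H^d(E\triangle\Gamma)\le\eta'$. Here $(y,z)\in\mathbb R^d\times\mathbb R^m$ are orthonormal coordinates depending on $i$, $D_i$ is an open ball, and $\psi_i$ is of class $C^1$. Each $\Gamma_i$ meets $E$, and the diameters can be taken arbitrarily small.

Indeed, through $\mathcal H^d$-almost every $x\in E$ passes a $C^1$ submanifold $M$ of dimension $d$ with $\mathcal H^d((E\triangle M)\cap B(x,\rho))=o(\rho^d)$ [13, 3.2.29 and 2.10.19]. By the Vitali–Besicovitch theorem, finitely many small disjoint closed balls of this kind cover all but an arbitrarily small part of $E$. In each ball, take the graph of $M$ over a slightly smaller ball of its tangent plane.

Let $\partial\Gamma$ be the union of the graphs over the spheres $\partial D_i$. Put $\zeta=z-\psi_i(y)$, $r_\delta=(1+3\delta)r$, and
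$$Z_i=\{y\in D_i,\ |\zeta|<r_\delta\},\qquad Z=\bigcup_iZ_i,$$
$$K'=\{x\in E:d_\Gamma(x)\ge\delta r\},\qquad K=K'\cup\partial\Gamma.$$
In the rest of Section 4, $C$ and $O(\cdot)$ do not depend on $\delta$, $\Gamma$ or $r$. The notation $o(\cdot)$ and the words "small $r$" refer to $r\to0$ with $\delta$ and $\Gamma$ fixed.

**Lemma 4.4.** (i) *Let $0<\eta\le\delta$. If $\eta'\le\eta$ is small enough in terms of $\delta$ and $\eta$, then for small $r$*
$$|K'_{40r}|\le\eta r^m,\qquad E_r\subset Z\cup K_{3r},\qquad|E_r\triangle Z|\le C\delta r^m.$$

(ii) *Hypothesis (H2) holds, and $d_tG(0,u,p)=-\mathcal H^d(E)^{-1}\int_E\mathcal L\,d\mathcal H^d$.*

**Proof.** (i) Let $\sigma=\delta r/3$. The sets $K'_\sigma$ and $\Gamma_\sigma$ are disjoint subsets of $(E\cup\Gamma)_\sigma$. Applying (1) to $\Gamma$ and to $E\cup\Gamma$ gives $|K'_\sigma|\le b_m\sigma^m(\eta'+o(1))$. By taking a maximal $2\sigma$-separated subset of $K'$, we get
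$$|K'_{40r}|\le C\delta^{-N}|K'_\sigma|\le C\delta^{-d}(\eta'+o(1))\,r^m.$$
This proves the first statement.

Let $x=(y,z)\in E_r\setminus K'_r$. Then $x$ is within $(1+\delta)r$ of a point $(y',\psi_i(y'))$ of some $\Gamma_i$. If $y\in D_i$, then $|\zeta|\le(1+\delta)^2r<r_\delta$, so $x\in Z_i$. Otherwise the segment $[y',y]$ meets $\partial D_i$, and $x$ is within $3r$ of $\partial\Gamma$. This proves the inclusion.

By (1), $|(\partial\Gamma)_{3r}|=o(r^m)$. Hence $|E_r\setminus Z|\le C\delta r^m$. Both $|E_r|$ and $|Z|=b_mr_\delta^m\sum|D_i|$ equal $b_mr^m(\mathcal H^d(E)+O(\delta))$, and the last estimate follows.

(ii) By (i) and the continuity of $\mathcal L$, for small $r$,
$$\int_{E_r}\mathcal L\,dx=\int_Z\mathcal L\,dx+O(\delta r^m)=b_mr^m\Big(\int_E\mathcal L\,d\mathcal H^d+O(\delta)\Big).$$
Divide by $t$, and let $r\to0$ and then $\delta\to0$. □

### 4.3. Main theorem

Let $\nabla^\perp$ denote the component of the gradient normal to the approximate tangent plane of $E$. It is defined $\mathcal H^d$-almost everywhere on $E$.

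**Theorem 4.5.** *In the setting of Section 2.1, let $E$ be non-screening. This holds in particular if $E$ is of order $m/(m-1)$ or has positive reach. Then (H3) is satisfied with*
$$R(0,u,p)=-\frac1{(m-1)\,\mathcal H^d(E)}\int_E\nabla^\perp u\cdot\nabla^\perp p\,d\mathcal H^d,$$
*and*
$$dg(0)=-\frac1{\mathcal H^d(E)}\int_E\Big(j(\cdot,u)+\nabla u\cdot\nabla p+up-fp+\frac{\nabla^\perp u\cdot\nabla^\perp p}{m-1}\Big)d\mathcal H^d. \tag{11}$$

**Proof.** Fix $\delta$. Let $\eta\le\delta$ be given by Definition 4.1 with $c=c_0/4$, and choose $\Gamma$ as in Lemma 4.4. Take the graphs and $\rho>0$ so small that the tubes $T_i=\{y\in D_i,\ |\zeta|<\rho\}$ have disjoint closures in a fixed compact subset of $\Omega$, and that $\nabla u$ and $\nabla p$ oscillate by at most $\delta$ on each $T_i$.

(i) *Extension of the test functions.* Let $U=\{\mathcal M(K_{40r})>20c_0r\}$. Then
$$U\subset\{\mathcal M(K'_{40r})>10c_0r\}\cup\{\mathcal M((\partial\Gamma)_{40r})>10c_0r\}.$$
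The first set has measure at most $C\delta r^m$, by Definition 4.1 at the radius $40r$. The second has measure $o(r^m)$ by Lemma 4.2, because dilations of a finite union of Lipschitz graphs satisfy (10). Thus, for small $r$,
$$S\overset{\text{def}}{=}U\cup(E_r\triangle Z)\quad\text{satisfies}\quad|S|\le C\delta r^m,$$
and $S$ lies in a fixed compact subset of $\Omega$.

Let $v\in H^1(\Omega_r)$ with $\|v\|_r\le1$. We claim that there exists $\tilde v\in H^1(\Omega)$ with
$$\|\tilde v\|_{H^1(\Omega)}\le C,\qquad\tilde v=v\ \text{ a.e. on }\Omega_r\setminus S. \tag{12}$$
Let $D_i^r=\{y\in D_i:d_K(y,\psi_i(y))>10r\}$. The shell $\{y\in D_i^r,\ r_\delta<|\zeta|<2r_\delta\}$ misses $Z\cup K_{3r}$, so it is contained in $\Omega_r$. For $y\in D_i^r$, extend $v$ from the annulus in $\zeta$ to the ball as follows: subtract the mean over the annulus, reflect across $|\zeta|=r_\delta$ with a cut-off, and add the mean back.

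This operator is linear, bounded in $L^2$, and commutes with $\nabla_y$ in the variables $(y,\zeta)$. Since $m\ge2$, the annulus is connected. By Poincaré's inequality, the operator is also bounded for the seminorm $\|\nabla_\zeta\cdot\|_{L^2}$. Both bounds are invariant under scaling.

Every point of $\overline{Z_i}\setminus K_{20r}$ has $y\in D_i^r$. We have therefore obtained a function in $H^1(\Omega\setminus K_{20r})$, of norm at most $C$, that equals $v$ outside $\overline Z$. Lemma 3.2 at the radius $20r$ now gives (12). By the Sobolev inequality, uniformly in $v$,
$$\int_Z|\tilde v|\,dx\le C|Z|^{1/2+1/N}=o(r^{m/2}). \tag{13}$$

(ii) *An approximate corrector.* Let $\phi\in\{u,p\}$, and let $(\xi_i,\nu_i)\in\mathbb R^d\times\mathbb R^m$ be the value of $\nabla\phi$ at a fixed point of $\Gamma_i$. Define
$$V_i(\zeta)=\frac{\nu_i\cdot\zeta}{m-1}\,\min\Big\{1,\frac{r_\delta^m}{|\zeta|^m}\Big\}.$$
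This function is harmonic for $|\zeta|>r_\delta$. Its exterior radial derivative on $|\zeta|=r_\delta$ is $-\nu_i\cdot\zeta/|\zeta|$. By Green's formula, for compactly supported $\varphi\in H^1(\mathbb R^m)$,
$$\int_{|\zeta|>r_\delta}\nabla V_i\cdot\nabla\varphi\,d\zeta=\int_{|\zeta|<r_\delta}\nu_i\cdot\nabla\varphi\,d\zeta. \tag{14}$$
In the same way, with superscripts indicating $\phi$,
$$\int_{|\zeta|>r_\delta}\nabla V_i^u\cdot\nabla V_i^p\,d\zeta=\frac{b_mr_\delta^m}{m-1}\,\nu_i^u\cdot\nu_i^p. \tag{15}$$

Choose cut-offs with values in $[0,1]$, independent of $r$. Let $\theta_i\in C_c^\infty(D_i)$ equal $1$ outside a subset of $D_i$ of measure $\delta|D_i|$. Let $\chi\in C_c^\infty(B(0,\rho))$ equal $1$ on $B(0,\rho/2)$. Put
$$W^\phi=\theta_i(y)\chi(\zeta)V_i(\zeta)\ \text{ in }T_i,\qquad W^\phi=0\ \text{ elsewhere}.$$
We have $|V_i|\le Cr$, $|\nabla V_i|\le C$, $\|\nabla V_i\|_{L^2}\le Cr^{m/2}$ and $\|V_i\|_{L^2(B(0,\rho))}=o(r^{m/2})$. Hence, for small $r$, the function $W=W^\phi$ satisfies $|W|+|\nabla W|\le C$ and
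$$\|W\|_{L^2}=o(r^{m/2}),\qquad\Big\|\nabla W-\sum_i\theta_i\chi\,(0,\nabla V_i)\Big\|_{L^2}\le C\delta r^{m/2}. \tag{16}$$

(iii) *The residual.* Write $X\simeq Y$ if $|X-Y|\le C\sqrt\delta\,r^{m/2}$ for small $r$, uniformly in $v$. In (3) and in $a_r(W,v)$, replacing $(\Omega_r,v)$ by $(\Omega\setminus Z,\tilde v)$ changes the integrands only on $S$. The error is at most $C|S|^{1/2}$. By (2) and (13),
$$a_r(w_r^\phi,v)\simeq\int_Ze_\phi(\tilde v)\,dx\simeq\sum_i\int_{Z_i}\theta_i\,\big(\xi_i\cdot\nabla_y\tilde v+\nu_i\cdot\nabla_z\tilde v\big)\,dx.$$
Pass to the variables $(y,\zeta)$. The Jacobian is $1$, $\nabla_z=\nabla_\zeta$, and $\nabla_y\tilde v$ changes by at most $\delta|\nabla\tilde v|$. An integration by parts in $y$ turns the tangential term into $-\int_{Z_i}\tilde v\,\xi_i\cdot\nabla\theta_i$. This is $o(r^{m/2})$ by (13). Therefore
$$a_r(w_r^\phi,v)\simeq\sum_i\int_{Z_i}\theta_i\,\nu_i\cdot\nabla_\zeta\tilde v\,dx.$$

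On the other hand, use (16) and then (14) with $\varphi=\chi\tilde v$ for almost every $y$:
$$a_r(W,v)\simeq\sum_i\int_{T_i\setminus Z_i}\theta_i\chi\,\nabla V_i\cdot\nabla_\zeta\tilde v\,dx\simeq\sum_i\int_{Z_i}\theta_i\,\nu_i\cdot\nabla_\zeta\tilde v\,dx.$$
The term containing $\tilde v\,\nabla V_i\cdot\nabla\chi$ was dropped because $|\nabla V_i|\le C(r/\rho)^m$ on the support of $\nabla\chi$. Taking the supremum over $v$ gives, for small $r$,
$$\|w_r^\phi-W^\phi\|_r\le C\sqrt\delta\,r^{m/2}. \tag{17}$$

(iv) *Conclusion.* By (4) and (15)–(17), for small $r$,
$$\mathcal R(t)=-\frac{b_mr^m}{m-1}\sum_i|D_i|\,\nu_i^u\cdot\nu_i^p+O(\sqrt\delta\,r^m).$$
The tangent planes of $E$ and $\Gamma_i$ agree almost everywhere on $E\cap\Gamma_i$. The sum is therefore $\int_E\nabla^\perp u\cdot\nabla^\perp p\,d\mathcal H^d+O(\delta)$. Divide by $t$, and let $r\to0$ and then $\delta\to0$. This gives the value of $R(0,u,p)$. Formula (11) follows from (4) and Lemma 4.4 (ii). □

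## 5. Examples: optimality of the threshold and of the exponents

In this section we assume that
$$f\text{ is not constant},\qquad\kappa\ge0,\qquad h=f-\kappa u. \tag{18}$$
This covers the compliance, and the tracking function with $u_d=u-f/2$. Then $p=-u$ and $w_r^p=-w_r^u$, so (4) gives
$$g(t)-g(0)\ge\|w_r^u\|_r^2-Ct. \tag{19}$$
Since $f$ is not constant, neither is $u$. Choose coordinates $x=(x',x_N)$ with $0\in\Omega$ and $\partial_Nu(0)>0$.

### 5.1. The energy of a screen

**Lemma 5.1.** *Assume (18). Let $r_k\to0$ and $t_k=|E_{r_k}|$. Suppose that $E_{r_k}$ contains the disc $\{|x'|\le\ell_k,\ x_N=a_k\}$, where $\ell_k\to0$, $a_k\to0$ and $t_k=o(\ell_k^N)$. Then $g(t_k)-g(0)\ge c\,\ell_k^N$ for large $k$.*

**Proof.** Drop the index $k$. Fix $0\le\varphi\in C_c^\infty(B(0,1))$ with $\varphi(0)>0$. Let
$$v(x)=\ell\,\varphi\big(x'/\ell,(x_N-a)/\ell\big)\ \text{ if }x_N>a,\qquad v(x)=0\ \text{ otherwise}.$$
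The jump of $v$ lies in $E_r$. So $v\in H^1(\Omega_r)$, and $\|v\|_r^2\le C\ell^N$. By (3) and Green's formula in $\{x_N>a\}$,
$$a_r(w_r^u,v)=\int\ell\,\varphi(x'/\ell,0)\,\partial_Nu(x',a)\,dx'+\int_{E_r\cap\{x_N>a\}}e_u(v)\,dx\ge c\ell^N-Ct.$$
Hence $\|w_r^u\|_r^2\ge c\ell^N$ for large $k$, and (19) gives the result. □

### 5.2. Embedded cells with one singular point

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(\tau)/\tau$ is nonincreasing. An *$\omega$-cell* is the image of a closed ball of $\mathbb R^d$ under an injective Lipschitz map $\gamma\in C^1(\mathbb R^d;\mathbb R^N)$ that is a $C^\infty$ immersion except at one point and satisfies
$$\|D\gamma(x)-D\gamma(\bar x)\|\le C\,\omega(|x-\bar x|).$$

**Theorem 5.2.** *Assume (18).*

(i) *Let $\omega$ be a modulus with $\omega(\tau)/\tau^{1/(m-1)}\to\infty$ as $\tau\searrow0$. There exists an $\omega$-cell $E\subset\Omega$ such that*
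$$\limsup_{t\searrow0}\frac{g(t)-g(0)}t=+\infty.$$
*For this cell, (H0)–(H2) hold and (H3) fails.*

(ii) *Let $1\le s<s_*$, and let $\varepsilon(t)>0$ tend to $0$ with $t$. There exists a $\tau^{s-1}$-cell $E\subset\Omega$, in particular a set of order $s$, such that*
$$\limsup_{t\searrow0}\frac{g(t)-g(0)}{\varepsilon(t)\,t^{\beta(s)}}=+\infty.$$

**Proof.** In case (ii), put $\omega(\tau)=\tau^{s-1}$. This modulus satisfies the assumption of (i).

*Step 1: the parameters.* For $k\ge1$, let $n_k$ be a large integer. For $1\le i\le n_k^{m-1}$, choose points $z_{ki}\in[-1,1]^{m-1}$ such that every point of this cube is within $C_3/n_k$ of one of them, where $C_3=C_3(m)$. We can arrange that the $z_{ki}$ are distinct for all pairs $(k,i)$.

In the annulus $\{2^{-k-1}<|x|<2^{-k}\}\subset\mathbb R^d$, choose $n_k^{m-1}$ disjoint closed balls with centres $x_{ki}$ and radius $\tau_k=c(d)\,2^{-k}n_k^{-(m-1)/d}$. Put
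$$\ell_k=2^{-k}\tau_k\,\omega(\tau_k),\qquad r_k=C_3\,\ell_k/n_k.$$
There are constants $c_k,c_k'>0$, independent of $n_k$, such that
$$\frac{\ell_k^N}{r_k^m}=c_k\Big(\frac{\omega(\tau_k)}{\tau_k^{1/(m-1)}}\Big)^d\qquad\text{and, in case (ii),}\qquad\ell_k^N=c_k'\,r_k^{m\beta(s)}.$$
We can therefore fix $n_k$ so large that $\ell_k$ is as small as we wish, and that
$$\ell_k^N\ge k\,r_k^m\qquad\text{and, in case (ii),}\qquad\sup_{0<t\le kr_k^m}\varepsilon(t)\le c_k'/k. \tag{20}$$

*Step 2: the map.* For $l\geq1$, let $\mu_l\in C^\infty(\mathbb R)$ be nondecreasing, vanish exactly on $(-\infty,4^{-l}]$, and equal $1$ on $[1,\infty)$. Put
$$\Psi(x)=x\sum_l\epsilon_l\,\mu_l(|x|^2),\quad x\in\mathbb R^d.$$
Choose $\epsilon_l>0$ decreasing so fast that $\Psi\in C^\infty$ and $|\Psi|\le\ell_k/4$ on $\{|x|\le2^{-k}\}$ for every $k$. The matrix $D\Psi$ is bounded and Lipschitz. It is symmetric and positive definite for $x\ne0$. Hence $x\mapsto\Psi(x)+\lambda x$ is injective for every $\lambda\ge0$.

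Let $0\le\varphi\in C_c^\infty(B(0,1))$ equal $1$ on $\overline B(0,1/2)$, and put $y_{ki}=(x-x_{ki})/\tau_k$. Define $\gamma:\mathbb R^d\to\mathbb R^d\times\mathbb R^{m-1}\times\mathbb R$ by
$$\gamma(x)\overset{\text{def}}{=}(\Psi(x),0,0)+\sum_{k,i}\ell_k\,\varphi(y_{ki})\,(y_{ki},z_{ki},1),\qquad E\overset{\text{def}}{=}\gamma\big(\overline B(0,1/2)\big).$$
If the $\ell_k$ are small, then $E\subset\Omega$.

The terms of the sum have disjoint supports. The derivative of a term of index $k$ is bounded by $C2^{-k}\omega(\tau_k)$. Its increment between $x$ and $\bar x$ is at most
$$C\,\omega(\tau_k)\min\{1,|x-\bar x|/\tau_k\}\le C\,\omega(|x-\bar x|).$$
So the series converges in $C^1$, and $D\gamma$ is bounded and has modulus $C\omega$. Away from the origin the sum is locally finite and $\gamma$ is $C^\infty$.

*Step 3: $E$ is a cell.* Suppose that $\gamma(x)=\gamma(\bar x)$. If the last coordinate vanishes, the sum vanishes at both points. Then $\Psi(x)=\Psi(\bar x)$, so $x=\bar x$.

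Otherwise, the quotient of the middle coordinates by the last one equals $z_{ki}$ for exactly one pair $(k,i)$. Both points lie in the ball of index $(k,i)$, and $\varphi(y_{ki})$ has the same value at both. The first $d$ coordinates give $\Psi(x)+\lambda x=\Psi(\bar x)+\lambda\bar x$ with $\lambda=\ell_k\varphi(y_{ki})/\tau_k$. Again $x=\bar x$.

Now let $x\neq0$ and $D\gamma(x)e=0$. If $x$ lies in one of the balls, the last coordinate gives $\nabla\varphi(y_{ki})\cdot e=0$. In all cases the first $d$ coordinates then give $D\Psi(x)e+\lambda e=0$ for some $\lambda\ge0$. Hence $e=0$.

*Step 4: the screens.* Let $a\in\mathbb R^d$ with $|a|\le\ell_k/4$. The map
$$y\mapsto\big(a-\Psi(x_{ki}+\tau_ky)\big)/\ell_k$$
sends $\overline B(0,1/2)$ into itself. By Brouwer's theorem it has a fixed point $y$, and then
$$\gamma(x_{ki}+\tau_ky)=(a,\ell_kz_{ki},\ell_k).$$
This holds for every $i$. By the choice of the $z_{ki}$ and of $r_k$, the set $E_{r_k}$ contains the disc $\{|x'|\le\ell_k/4,\ x_N=\ell_k\}$.

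By (1) and (20), $t_k\le Cr_k^m\le C\ell_k^N/k$. Lemma 5.1 gives $g(t_k)-g(0)\ge c\ell_k^N\ge ck\,t_k$ for large $k$, which proves (i). In case (ii), for large $k$,
$$\ell_k^N=c_k'\,r_k^{m\beta(s)}\ge ck\,\varepsilon(t_k)\,t_k^{\beta(s)}.\qquad □$$

**Remark 5.3.** The failure in (i) is not confined to the choice of $h$ in (18). Fix $f$, $\kappa$ and the cell $E$. By (4), $\mathcal R(t)$ is an affine function of $h$. So the functions $h$ for which $g(t)-g(0)=O(t)$ form either the empty set or a proper affine subspace. For every other $h$, the differential quotient is unbounded.

### 5.3. Curves in three dimensions

For $N=3$ and $d=1$,
$$s_*=2,\qquad\beta(s)=\frac{3s}{2(s+1)}.$$
Formula (11) holds for every non-constant $C^{1,1}$ path. Under (18), for each $\alpha<1$ there is a simple $C^{1,\alpha}$ path along which $dg(0)$ does not exist. For rectifiable curves the optimal exponent is $\beta(1)=3/4$. Both sides of the threshold can be seen on elementary curves.

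**Example 5.4.** For $\lambda>1$ and large $\theta_0$, consider the plane spiral of finite length
$$E=\{0\}\cup\{\theta^{-\lambda}(\cos\theta,\sin\theta,0):\theta\ge\theta_0\}\subset\Omega.$$

If $\lambda>2$, substitute $\theta=x^{-b}$ with $b=2/(\lambda-2)$. As $x\searrow0$, the first derivative of the parametrization tends to $0$, and the second is $O(x^{b\lambda-2b-2})=O(1)$. So $E$ is of order $2$, and $dg(0)$ is given by (11).

If $1<\lambda<2$, assume (18), with $\partial_3u(0)>0$ as above. A point of the plane at a small distance $\rho$ from the origin is within $2\pi\lambda\rho^{1+1/\lambda}$ of $E$. Hence $E_r$ contains the disc of radius $\ell=(r/2\pi\lambda)^{\lambda/(\lambda+1)}$. Moreover $t\le Cr^2=o(\ell^3)$. Lemma 5.1 applies to every sequence $r_k\to0$, and therefore
$$\lim_{t\searrow0}\frac{g(t)-g(0)}t=+\infty.$$
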